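# A sharp sensing threshold for bearing formation control under persistence of excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the performance that is lost when bearing rigidity is replaced by persistence of excitation in $d$-dimensional space ($d\ge2$). We consider $N^d$ agents that measure exact bearings over a graph of bounded range. Their desired shape is a randomly perturbed cubic array turning at angular speed at most $\omega$. A sharp threshold appears at $d/(d-1)$ edges per agent, which is the density required by rigidity. Suppose that all subgraphs stay below this density by a fixed margin. Then, almost surely and for large $N$, every control law amplifies some small velocity disturbance by a factor of order at least $N/\omega$. Under uniform rotation, the linearized gradient law also has a settling time of order at least $N^2/\omega$, for all constant gains. For uniform rotations, and $N$ a multiple of a fixed integer, both orders are attained on graphs of density arbitrarily close to one. Both quantities drop to $O(1/\omega)$ on suitable graphs as soon as the permitted density exceeds the threshold.

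## 1 INTRODUCTION

Bearings can be measured with a single camera, which makes them attractive for the control of large groups. A static formation is determined by its bearings, up to translation and scale, when it is *Infinitesimally Bearing Rigid* (IBR) (Zhao & Zelazo 2016). With $n$ agents in $\mathbb R^d$, this requires about $dn/(d-1)$ edges (Whiteley 1996, Trinh et al. 2020).

Tang et al. (2021) showed that motion can take the place of edges. If the desired formation is *Bearing Persistently Exciting* (BPE), their gradient law locally stabilizes both shape and scale, even on a tree. The rate guaranteed by their analysis deteriorates with the size of the group. This leaves open whether the loss comes from the analysis, the control law, or the missing edges.

Several works bear on this question. Loría & Panteley (2002) and Chitour et al. (2021) estimate worst-case decay rates of persistently excited gradient flows, without reference to a graph. Bouazza et al. (2026) prescribe the convergence exponent of leader–follower formations by means of time-varying gains, with an overshoot constant that still depends on the excitation. Size-dependent limitations are known for local feedback (Bamieh et al. 2012) and for noisy relative measurements (Barooah & Hespanha 2009). None of these results constrains a centralized controller with exact bearings.

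This paper shows that, for typical shapes, the loss comes from the missing edges. Let the density of a graph be the largest number of edges per vertex among its subgraphs. For a uniformly rotating, randomly perturbed array of $n=N^d$ agents with bounded sensing range, the best performance over graphs of density at most $\rho$ is as follows.

| Permitted density | Disturbance gain, best control law | Settling time, linearized gradient law with best constant gains |
|---|---|---|
| $1<\rho<d/(d-1)$ | $\Theta(N/\omega)$ | $\Theta(N^2/\omega)$ |
| $\rho>d/(d-1)$ | $O(1/\omega)$ | $O(1/\omega)$ |

The lower bounds hold almost surely for large $N$, simultaneously for all graphs of a given range and density, trees included. The graph may therefore be chosen after the positions are known. The upper bounds require a sufficiently large constant range, and $N$ a multiple of a constant. In order of magnitude, extra edges bring no improvement until the density of rigidity is reached.

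The lower bounds rest on the fact that most bearings of a sparse generic formation can be changed individually by moving only nearby agents. This builds on the theory of parallel redrawings (Whiteley 1996). A related localization in underconstrained spring networks was found by Düring et al. (2013) through simulation and effective-medium theory.

Section 2 fixes the notation and the assumptions. Section 3 contains the geometric results. Section 4 proves the threshold for single integrators, and Section 5 gives lower bounds for double integrators. Section 6 works out an example, and Section 7 lists what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\pi_y=I_d-yy^\top$ for a unit vector $y$. For a $d\times d$ matrix $R$, set $\mathbf R=I_n\otimes R$. For $x\in\mathbb R^{dn}$, set $x_{ij}=x_j-x_i$, and call $x$ *centered* if $\sum_ix_i=0$. The conjugate transpose is denoted by $\dagger$. The positive constants $c,C$ may change from line to line. They never depend on $N$, $\omega$, the gains or the particular graph.

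### 2.1 Graph theory

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n$ vertices and $m$ edges. Fix an orientation with incidence matrix $H$, and put $\bar H=H\otimes I_d$ and $L=\bar H^\top\bar H$. Let $\lambda_2$ and $\lambda_{\max}$ be the smallest positive and the largest eigenvalue of $L$, and let $\kappa=\lambda_{\max}/\lambda_2$.

Let $\mathcal E(S)$ be the set of edges with both ends in $S$. The *density* of $\mathcal G$ is $\max_{S\ne\emptyset}|\mathcal E(S)|/|S|$. We set
$$\rho_d:=d/(d-1).$$
A graph with $\mathcal V\subset\mathbb Z^d$ has *range* $r\in\mathbb N$ if $\|i-j\|_\infty\le r$ on every edge. Its degrees, and hence $\lambda_{\max}$, are then bounded in terms of $d$ and $r$.

### 2.2 Formation control

A configuration $q$ has bearings $g_{ij}=q_{ij}/\|q_{ij}\|$. Define
$$\Pi=\operatorname{diag}(\pi_{g_e})_{e\in\mathcal E},\qquad A(q)=\Pi\bar H,\qquad L_B(q)=A(q)^\top A(q)\le L .$$
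Each edge imposes $d-1$ scalar constraints on $\operatorname{Null}(L_B)$. This space contains the *trivial motions* $x_i=\lambda q_i+a$, and the formation is IBR if it contains nothing else. Thus IBR implies $m\ge\rho_dn-(d+1)/(d-1)$.

Desired motions $p^*(t)$ are always $C^1$, with edge lengths bounded away from zero. Such a motion is BPE with constants $(T,\mu)$ if
$$\frac1T\int_t^{t+T}L_B(p^*(t'))\,dt'\ge\mu L\qquad\text{for all }t\ge0. \tag{1}$$

**Assumption 1.** The vertex set is $\mathcal V=\{1,\dots,N\}^d$, and the desired shape is $q_i=i+\xi_i$. The offsets $\xi_i$, $i\in\mathbb Z^d$, are independent, have a common absolutely continuous law, and satisfy $\|\xi_i\|\le1/4$.

The offsets may be arbitrarily small. Almost surely $q$ is *generic*, meaning that its coordinates are algebraically independent over $\mathbb Q$.

**Assumption 2.** The desired motion is
$$p_i^*(t)=s(t)R(t)q_i+p_c(t), \tag{2}$$
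with $\inf_ts(t)>0$, $R(t)\in SO(d)$ and $\|\dot R(t)\|\le\omega$, where $\omega>0$.

The rotation is called *uniform* if $R(t)=e^{t\Omega}$, with $\Omega$ skew-symmetric and $\|\Omega\|=\omega$. BPE formations of the form (2) are the *Relaxed Bearing Rigid* formations of Tang et al. (2021).

## 3 Sparse formations in $\mathbb R^d$

Subsection 3.1 defines the geometric quantity behind the lower bounds. Subsection 3.2 shows that it is small below the density $\rho_d$. Subsection 3.3 constructs the graphs used for the upper bounds.

### 3.1 Visibility

**Definition 1.** Let $P$ be the orthogonal projector onto $\operatorname{Null}(L_B(q))$. The *visibility* of the formation is
$$\vartheta:=\min\big\{\|(I-P)(\phi\otimes I_d)\|:\ \phi\in\mathbb R^n,\ \phi\perp\mathbf 1_n,\ \|\phi\|=1\big\}.$$

The distortion $\phi\otimes b$ displaces agent $i$ by $\phi_ib$. Small visibility means that, for one profile $\phi$ and *all* directions $b$, this distortion is close to one that preserves every bearing. Turning the formation then does little to reveal it. Since $\mathcal G$ is connected, $0<\vartheta\le1$. Note also that $P$ maps centered vectors to centered vectors.

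### 3.2 Formations below the density of rigidity

Let $W\subset\mathcal V$. A *$W$-stress* is a family of vectors $f_e\perp g_e$ such that $\bar H^\top f$ vanishes at every vertex of $W$. Within $\bigoplus_eg_e^\perp$, the $W$-stresses form the orthogonal complement of $\{Ax: x\text{ supported in }W\}$.

The following lemma is a pinned version of the known fact that generic circuits of bearing constraints are rigid (see Whiteley 1996). We include a direct proof.

**Lemma 1.** *Let $q$ be generic. Let $F$ be inclusion-minimal among the supports of the $W$-stresses that are nonzero on a given edge $e$. Then $F$ is connected. Moreover, every $x$ supported in $W$ with $\pi_{g_{ij}}x_{ij}=0$ on $F$ agrees with a trivial motion on the vertex set $V(F)$.*

**Proof.** Let $f$ be such a stress with support $F$. Its restriction to the component of $e$ is a $W$-stress, so $F$ is connected.

The linear system that defines $x$ has coefficients in $\mathbb Q(q)$. A minor that vanishes at a generic point vanishes identically, so the rank of the system is constant near $q$. Hence, for any $h$ supported in $W$, there is a smooth curve $x(\varepsilon)$, supported in $W$, with $x(0)=x$ and
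$$x_{ij}(\varepsilon)=\lambda_{ij}(\varepsilon)(q_{ij}+\varepsilon h_{ij})\quad\text{on }F.$$
Differentiate at $\varepsilon=0$ and pair with $f$. Since $f_{ij}\perp q_{ij}$,
$$0=\sum_Ff_{ij}^\top x'_{ij}(0)=\sum_F\lambda_{ij}(0)f_{ij}^\top h_{ij}.$$
Thus edgewise multiplication by $\lambda(0)$ maps $W$-stresses supported in $F$ to $W$-stresses. The same then holds for any polynomial in $\lambda(0)$. In particular, the restriction of $f$ to the edges where $\lambda_{ij}(0)=\lambda_e(0)$ is a $W$-stress. By minimality, $\lambda(0)$ is constant on the connected set $F$. ∎

Fix $r$ and $0<\rho<\rho_d$. Choose an integer $J\ge1$ with $(\rho_d/\rho)^J>(2Jr+1)^d$. For an edge $e$ with initial vertex $i$, let
$$W_e=\{j\in\mathcal V:\|j-i\|_\infty\le Jr\}.$$
Call $e$ *free* if, for every $b\perp g_e$, there is an $x$ supported in $W_e$ such that $Ax$ equals $b$ on $e$ and zero on all other edges.

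**Lemma 2.** *Let $q$ be generic, and let $\mathcal G$ have range $r$ and density at most $\rho<\rho_d$. Then every connected set of non-free edges has at most $K:=\lfloor\rho_d/(\rho_d-\rho)\rfloor$ vertices.*

**Proof.** Let $e$ be non-free, with initial vertex $i$. Some $W_e$-stress is nonzero on $e$. Take $F=F_e$ from Lemma 1, and let $F_X$ be the set of edges of $F$ that meet $X$. We claim that
$$|F_X|\ge\rho_d|X| \tag{3}$$
whenever $X\subset V(F)\cap W_e$ and $|V(F)\setminus X|\ge2$. Otherwise a nonzero $x$ supported in $X$ satisfies all constraints of $F$. By Lemma 1 it is a trivial motion vanishing at two distinct points, so it is zero, a contradiction.

Suppose that $V(F)\not\subset W_e$. Let $X_k$ be the set of vertices of $F$ within $\ell^\infty$-distance $kr$ of $i$. Since $F$ is connected, it has a vertex in $X_J\setminus X_{J-1}$ and another outside $X_J$. So (3) applies to $X_k$ for $k<J$, and
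$$\rho_d|X_k|\le|F_{X_k}|\le|\mathcal E(X_{k+1})|\le\rho|X_{k+1}|.$$
As $|X_0|=1$, this gives $|X_J|>(2Jr+1)^d$, which is impossible.

Therefore $V(F)\subset W_e$. By Lemma 1 the constraints of $F$ have rank $d|V(F)|-d-1$, and the stress shows that they are dependent. Hence $|F|\ge\rho_d(|V(F)|-1)$. It follows that (3) holds for every proper subset $X$ of $V(F)$.

Now take a connected set of non-free edges, and let $S$ consist of one of its vertices. Add the sets $V(F_e)$ to $S$ one at a time, always choosing an edge $e$ that meets $S$. By (3), adding $X=V(F_e)\setminus S$ adds at least $\rho_d|X|$ edges to $\mathcal E(S)$. At the end,
$$\rho_d(|S|-1)\le|\mathcal E(S)|\le\rho|S|,$$
so $|S|\le K$. ∎

**Theorem 1.** *Fix $r$ and $\rho<\rho_d$, and let Assumption 1 hold. There are a constant $C$, depending only on $d,r,\rho$ and the law of the offsets, and an almost surely finite $N_0$, with the following property. For $N\ge N_0$, every connected graph of range $r$ and density at most $\rho$ satisfies*

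1. $\vartheta\le C/N$;
2. $\vartheta\le C\sqrt{\lambda_2}\,(\log n)^d$.

**Proof.** We first isolate the nearly degenerate parts of the array, in a way that does not depend on the graph.

For $i\in\mathbb Z^d$, let $B_i$ be the lattice box of radius $(J+1)r$ around $i$. Consider the matrices $A$ of all graphs on $B_i$, restricted to the columns of any set of vertices. Let $\sigma_i>0$ be the smallest positive singular value in this finite family. Call $i$ *bad* if $\sigma_i<\sigma$. The probability $\beta$ of this event is the same for all $i$ and tends to zero with $\sigma$.

Put $\Delta=2r(K+1)$. Let $\eta_i$ be the largest length of a sequence of distinct bad sites that starts within $\ell^\infty$-distance $\Delta$ of $i$ and has steps of length at most $\Delta$. Among any $k$ distinct sites, at least $k/k_0$ have disjoint boxes, where $k_0=(4(J+1)r+1)^d$. Hence
$$\Pr(\eta_i\ge k)\le(2\Delta+1)^{dk}\beta^{k/k_0}\le2^{-k}$$
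once $\sigma$ is fixed small enough.

By the ergodic theorem (Wiener 1939), averages over growing cubes of the shifts of an integrable function of an i.i.d. field converge almost surely to its mean. Together with the Borel–Cantelli lemma, this gives, almost surely for all large $N$,
$$\sum_{i\in\mathcal V}(\eta_i+1)^2\le Cn,\qquad\max_{i\in\mathcal V}\eta_i\le3\log_2n. \tag{4}$$

Now take any graph as in the statement. Call an edge *frozen* if it is non-free or its initial vertex is bad. The components of the spanning subgraph of frozen edges are called *clusters*. By Lemma 2, any $K+1$ consecutive vertices of a simple path of frozen edges include a bad one. So the cluster of $i$ lies within distance $\Delta(\eta_i+1)$ of $i$.

Let $\psi\in\mathbb R^n$ be constant on clusters, and let $b$ be a unit vector. For each unfrozen edge $e$, there is an $x^e$ supported in $W_e$ such that $Ax^e$ equals $\pi_{g_e}b$ on $e$ and zero elsewhere. The initial vertex of $e$ is not bad, so the solution of least norm has $\|x^e\|\le1/\sigma$. Set $x=\sum_e(H\psi)_ex^e$, summed over the unfrozen edges. Then $A(\psi\otimes b-x)=0$. Each vertex lies in boundedly many sets $W_e$, so $\|x\|\le C\|H\psi\|$. Consequently
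$$\|(I-P)(\psi\otimes I_d)\|\le C\|H\psi\|. \tag{5}$$

*Proof of Item 1):* Let $\chi_i$ be the first coordinate of the lattice point $i$. Then $\|H\chi\|^2\le Cn$, and the centered part of $\chi$ has squared norm $n(N^2-1)/12$. Let $\psi$ be obtained by averaging $\chi$ over each cluster. By (4), $\|\psi-\chi\|^2\le Cn$. Hence $\|H\psi\|\le C\sqrt n$, while the centered part of $\psi$ has norm at least $cN\sqrt n$ for large $N$. Apply (5) to this centered part.

*Proof of Item 2):* By (4), clusters have at most $n_1=C(\log n)^d$ vertices. Let $\phi$ be a unit eigenvector of $H^\top H$ for $\lambda_2$, and let $\psi\perp\mathbf 1_n$ be its average over clusters. The Cauchy–Schwarz inequality along paths in each cluster gives $\|\psi-\phi\|\le n_1\sqrt{\lambda_2}$. Therefore $\|H\psi\|\le Cn_1\sqrt{\lambda_2}$. The test vector $\chi$ shows that $\lambda_2\le C/N^2$, so $\|\psi\|\ge1/2$ for large $N$. Apply (5) again. ∎

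### 3.3 Two constructions

**Theorem 2.** *Fix $\rho>1$. There are an integer $\ell$ and constants $c,C$, depending only on $d$ and $\rho$, such that the following hold for every multiple $N\ge2\ell$ of $\ell$ and all offsets with $\|\xi_i\|\le1/4$.*

1. *For every unit vector $a$, there is a connected graph of range $2\ell$ and density at most $\rho$ with $\kappa\le CN^2$ and $|a^\top g_e|\ge c$ on all edges.*
2. *If $\rho>\rho_d$, there is a connected graph of range $2\ell$ and density at most $\rho$ such that, for all $x$,*
$$\min_{\lambda\in\mathbb R,\,a\in\mathbb R^d}\sum_i\|x_i-\lambda q_i-a\|^2\le CN^2\,x^\top L_B(q)x. \tag{6}$$

**Proof.** Choose a large integer $\nu$, and then a much larger $\ell\equiv1\pmod{d-1}$. Cut $\mathcal V$ into cubic blocks of side $\ell$. Each block contains one point of $\ell\mathbb Z^d$, called its *hub*. Two hubs are *adjacent* if their $\ell^\infty$-distance is $\ell$. A *cell* is a set of $2^d$ mutually adjacent hubs.

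Assign each adjacent pair to one of its two blocks, and assign to each block a cell containing its hub. We use two elementary facts:

- A slab of width $2$ contains at most $C_d\ell^{d-1}$ of the points $q_i$ of a block, where $C_d$ depends only on $d$.
- The points of a cell have width at least $\ell-1/2$ in every direction.

All edges below join a vertex of a block to the same block or to a hub adjacent to its hub. The range is therefore $2\ell$.

*Proof of Item 1):* Join each adjacent pair by a path with $\nu$ unused interior vertices from its block. Choose these greedily so that $|a^\top q_{ij}|\ge1$ on every edge. This is possible because each choice must avoid at most two slabs and at most $3^d\nu+1$ used vertices. Join each remaining vertex, as a leaf, to a hub of its cell for which $|a^\top q_{ij}|\ge1$. Then $|a^\top g_e|\ge c$ on all edges.

A set containing $j$ interior vertices of a path spans at most $j$ of its edges if $j<\nu$, and at most $\nu+1$ if $j=\nu$. So the density is at most $1+1/\nu\le\rho$.

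The grid of hubs has spectral gap $2-2\cos(\pi\ell/N)$. Each grid edge is replaced by a path of bounded length, and every vertex is at bounded graph distance from a hub. These paths overlap boundedly. Hence $\lambda_2\ge c/N^2$.

*Proof of Item 2):* For each adjacent pair, choose a sequence $v_0,\dots,v_{\nu(d-1)+1}$ whose ends are the two hubs and whose other terms are unused vertices of the block. Choose it greedily so that any $d+1$ of its points are affinely independent. Join consecutive terms, and add the chords
$$\{v_{k(d-1)},\,v_{k(d-1)+d}\},\qquad0\le k<\nu .$$
Call the result a *strip*. It is a chain of $(d+1)$-cycles glued along edges, of the kind used by Trinh et al. (2020).

The edge vectors of each cycle satisfy only one linear relation, so each cycle is IBR. Hence the strip is IBR. It has $\nu d+1$ edges and $\nu(d-1)+2$ vertices, so the number of its constraints equals their rank. Consequently, any $k\ge1$ of its vertices span at most $\rho_d(k-1)$ of its edges.

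The number of unused non-hub vertices in a block is $(d-1)k_1$ for some integer $k_1$. We partition them into affinely independent sets of size $d-1$. By Edmonds (1965), a matroid splits into $k_1$ independent sets if $|X|\le k_1\operatorname{rank}X$ for all $X$. Apply this to affine independence truncated at rank $d-1$. The condition is clear for sets of rank $d-1$. A set of smaller rank lies in a hyperplane, so its size is at most $C_d\ell^{d-1}\le k_1$.

Complete each part to an affine basis with two hubs of the assigned cell. Join these hubs by a path through the part, called an *ear*. Its $d$ edge vectors are linearly independent. A displacement that fixes its ends and satisfies its bearing constraints is therefore zero.

To bound the density, intersect a vertex set with one strip or ear, and take a connected piece with $j$ non-hub vertices. This piece has at most $\rho_dj$ edges, unless it contains both ends of a strip. In that case it has at most $\rho_d(j+1)$ edges, and $j+1\ge\nu/2$. So the density is at most $\rho_d\nu/(\nu-2)\le\rho$.

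The construction in a block depends on boundedly many offsets, which range over a compact set. Take the smallest volume of the simplices spanned by its cycles and ears, and maximize it over the finitely many possible choices. This maximum is a positive continuous function of the offsets. We may therefore assume that all these volumes are at least $c$.

Let $E(x)$ be the sum of $\|\pi_{g_{ij}}x_{ij}\|^2$ over a strip or ear with ends $h,h'$. By compactness, with uniform constants,
$$\|\pi_{g_{hh'}}x_{hh'}\|^2\le CE(x)\ \text{ for strips},\qquad\sum_i\|x_i\|^2\le C\big(\|x_h\|^2+\|x_{h'}\|^2+E(x)\big)\ \text{ for both}, \tag{7}$$
where the sum runs over the strip or ear.

Apply Lemma A.1 to the hubs, rescaled by $1/\ell$, and use the first inequality of (7). This gives a trivial motion for which the hub terms of (6) satisfy the required bound. Subtract that motion from $x$, which changes no $E(x)$. Summing the second inequality of (7) over all strips and ears then gives (6). ∎

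## 4 Performance limits for single-integrator dynamics in $\mathbb R^d$

Consider the dynamics
$$\dot p=v+w, \tag{8}$$
where $v$ is the command and $w$ is an unmeasured velocity disturbance. Let $\delta$ be the centered part of $p-p^*$.

A *control law* is any deterministic causal map from the history of the bearings on $\mathcal E$ to $v$. It may depend on the graph and on the whole desired motion. It may be nonlinear, dynamic and centralized. Laws on directed graphs, such as the single-integrator law of Bouazza et al. (2026), are included.

**Definition 2.** The *disturbance gain* $\gamma$ of a control law is the infimum of the numbers $\gamma'$ with the following property. Whenever $\bar w=\sup_t\|w(t)\|$ is small enough, the closed loop started at $p^*(0)$ has a solution on $[0,\infty)$, and all such solutions satisfy $\sup_t\|\delta(t)\|\le\gamma'\bar w$. If there is no such number, $\gamma=\infty$.

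Both signals are measured in the same norm, so $\gamma$ compares root-mean-square values per agent.

The *gradient law* is the law of Tang et al. (2021), here with arbitrary constant gains $k_{ij}=k_{ji}\ge0$:
$$v_i=\dot p_i^*-\sum_{j:\{i,j\}\in\mathcal E}k_{ij}\pi_{g_{ij}}p_{ij}^*. \tag{9}$$
For $w=0$, its linearization along $p^*$ is
$$\dot x=-D(t)x,\qquad D(t)=\bar H^\top\operatorname{diag}(k_e\pi_{g_e^*(t)})\bar H. \tag{10}$$
With equal gains, (10) is also the exact error equation of their observer for a formation following $p^*$. Its transition matrix $\Phi$ is nonexpansive.

**Definition 3.** The *settling time* $\tau\in(0,\infty]$ is the least $T$ such that $\|\Phi(t+T,t)x\|\le\|x\|/2$ for all $t\ge0$ and all centered $x$.

We begin with an indistinguishability argument.

**Lemma 3.** *Let $y(t)$ be bounded, centered and $C^1$. Suppose that $L_B(p^*(t))y(t)=0$, $\|y(t)\|\ge y_0$ and $\|\dot y(t)\|\le y_1$ for all $t$. Then every control law has $\gamma\ge y_0/y_1$.*

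**Proof.** Let $\gamma'$ have the property in Definition 2. A solution $p^0$ for $w=0$ is then a translate of $p^*$ at each time. For $\beta>0$ and small $\varepsilon>0$, the trajectory $p^0+\varepsilon(1-e^{-\beta t})y$ has the same bearings as $p^0$, so it receives the same commands. It therefore solves (8) for a disturbance with $\bar w\le\varepsilon(y_1+\beta\sup\|y\|)$. Letting $t\to\infty$ gives $y_0\le\gamma'(y_1+\beta\sup\|y\|)$. Now let $\beta\to0$. ∎

**Theorem 3.** *Consider any formation with visibility $\vartheta$, and let Assumption 2 hold.*

1. *Every control law has $\gamma\ge\dfrac{\sqrt{1-\vartheta^2}}{2\omega\vartheta}$.*
2. *If the rotation is uniform, then (9) has $\tau\ge\dfrac{1-\vartheta^2}{4\omega\vartheta^2}$ for all gains.*

**Proof.** We may assume that $\vartheta<1$. Let $\phi$ attain the minimum in Definition 1, and put $Y=(I-P)(\phi\otimes I_d)$.

*Proof of Item 1):* For a unit vector $a$, set
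$$y(t)=\mathbf R(t)P\big(\phi\otimes R(t)^\top a\big)=\phi\otimes a-\mathbf R(t)YR(t)^\top a .$$
Since $L_B(p^*)=\mathbf RL_B(q)\mathbf R^\top$, the first expression shows that $y$ is a centered null vector with $1-\vartheta^2\le\|y\|^2\le1$. The second shows that $\|\dot y\|\le2\omega\vartheta$. Apply Lemma 3.

*Proof of Item 2):* Work on complex centered vectors, and write $D=D(0)$. The Hermitian matrix $\Sigma=\omega I+\mathrm i\boldsymbol\Omega$ satisfies $0\le\Sigma\le2\omega I$. The unitary change of variable $z=e^{\mathrm it\Sigma}x=e^{\mathrm i\omega t}\mathbf R^\top x$ turns (10) into
$$\dot z=-Mz,\qquad M=D-\mathrm i\Sigma .$$
If $\tau<\infty$, then $M$ is invertible and $\|M^{-1}\|\le\int_0^\infty\|e^{-tM}\|\,dt\le2\tau$.

Choose a unit vector $b\in\mathbb C^d$ with $\Omega b=\mathrm i\omega b$, so that $\Sigma(\phi\otimes b)=0$. The vector $\zeta=P(\phi\otimes b)=\phi\otimes b-Yb$ satisfies
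$$D\zeta=0,\qquad\|\zeta\|^2\ge1-\vartheta^2,\qquad\zeta^\dagger\Sigma\zeta\le2\omega\vartheta^2. \tag{11}$$
Let $X=M^{-1}\zeta$. Taking imaginary parts in $X^\dagger MX=X^\dagger\zeta$ gives $X^\dagger\Sigma X\le2\tau\|\zeta\|^2$. Also $\|\zeta\|^2=\zeta^\dagger MX=-\mathrm i\zeta^\dagger\Sigma X$. The Cauchy–Schwarz inequality now yields
$$\|\zeta\|^4\le(\zeta^\dagger\Sigma\zeta)(X^\dagger\Sigma X)\le4\omega\vartheta^2\tau\|\zeta\|^2 .\qquad∎$$

The next proposition gives the corresponding upper bounds. Its second item follows the argument of Loría & Panteley (2002), which Tang et al. (2021) also use.

**Proposition 1.** *Let $p^*$ be BPE with constants $(T,\mu)$.*

1. *There is a centralized control law with $\gamma\le T(\sqrt{2\kappa/\mu}+3)$.*
2. *With the common gain $k=1/(T\lambda_{\max})$, the law (9) has $\tau\le4T\kappa/\mu$.*

**Proof.** *Proof of Item 1):* On the window $[jT,(j+1)T)$, apply $v=\dot p^*+u_j$, where $u_j$ is constant and centered and $u_0=0$. On this window,
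$$\delta(t)=\delta_j+(t-jT)u_j+W_j(t),\qquad\|W_j(t)\|\le T\bar w,$$
where $\delta_j=\delta(jT)$ and $W_j$ is the integral of the centered disturbance. At the end of the window, use the measured bearings to compute the centered minimizer $\hat\delta_j$ of least norm of
$$\int_{jT}^{(j+1)T}\big\|A(p(t))\big(p^*(t)+\hat\delta+(t-jT)u_j\big)\big\|^2dt .$$
Then set $u_{j+1}=-u_j-\hat\delta_j/T$.

Since $A(p)p=0$, the integrand equals $\|A(p)(\hat\delta-\delta_j-W_j)\|^2$. Least squares is an orthogonal projection, so $e_j=\hat\delta_j-\delta_j$ satisfies $\int\|Ae_j\|^2\le\int\|AW_j\|^2$. If $\delta$ is small enough on the window, the measured bearings satisfy (1) there with $\mu/2$. In that case
$$\tfrac12\mu T\lambda_2\|e_j\|^2\le T\lambda_{\max}(T\bar w)^2 .$$
The update rule gives $\|\delta_{j+2}\|\le\|e_j\|+2T\bar w$. Moreover, $\delta_0=0$ and $\|\delta_1\|\le T\bar w$. Between samples, $\delta$ is within $T\bar w$ of its linear interpolant. For small $\bar w$, induction on $j$ proves both the required smallness and the stated bound.

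*Proof of Item 2):* Take a window of length $T$ with centered initial value $x_0$, and let $\mathcal D=k\int x^\top L_Bx\,dt$. Over the window, $\|x\|^2$ decreases by $2\mathcal D$. Also $\|x(t)-x_0\|^2\le T\int\|\dot x\|^2\le\mathcal D$. Therefore
$$\frac\mu\kappa\|x_0\|^2\le k\int x_0^\top L_Bx_0\,dt\le2\mathcal D+2kT\lambda_{\max}\mathcal D=4\mathcal D .$$
Each window multiplies $\|x\|^2$ by at most $1-\mu/(2\kappa)$. Since $\mu\le1\le\kappa$, at most $4\kappa/\mu$ windows halve $\|x\|$. ∎

We can now state the main result.

**Theorem 4.** *Consider (8) under Assumptions 1 and 2.*

1. *Fix $r$ and $\rho<\rho_d$. Almost surely, for all large $N$ and all connected graphs of range $r$ and density at most $\rho$, every control law has $\gamma\ge cN/\omega$. If the rotation is uniform, then (9) has $\tau\ge cN^2/\omega$ for all gains.*

*For the remaining items, let the rotation be uniform, take $\ell$ from Theorem 2, and let $N\ge2\ell$ be a multiple of $\ell$.*

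2. *If $\rho>1$, there is a graph of range $2\ell$ and density at most $\rho$ on which some control law has $\gamma\le CN/\omega$, and (9) with a suitable common gain has $\tau\le CN^2/\omega$.*
3. *If $\rho>\rho_d$, there is a graph of range $2\ell$ and density at most $\rho$ on which (9) with the common gain $k=\omega N^2$ has $\tau\le C/\omega$ and $\gamma\le C/\omega$.*

**Proof.** *Proof of Item 1):* Insert Item 1 of Theorem 1 into Theorem 3.

*Proof of Item 2):* Let $a$ be a unit eigenvector of $\Omega^\top\Omega$ for the eigenvalue $\omega^2$, and take the graph of Theorem 2, Item 1. Every bearing satisfies $\|\Omega g_e\|\ge\omega|a^\top g_e|\ge c\omega$.

Consider the triples $(\Omega',g,b)$ with $\Omega'$ skew-symmetric, $\|\Omega'\|=\|g\|=\|b\|=1$ and $\|\Omega'g\|\ge c$. They form a compact set, on which $\int_0^1\|\pi_{\exp(t\Omega')g}\,b\|^2dt$ is continuous and positive. So (1) holds with $T=1/\omega$ and $\mu\ge c$. Apply Proposition 1.

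*Proof of Item 3):* Take the graph of Theorem 2, Item 2, and rescale time so that $\omega=1$. In the variable $z=\mathbf R^\top x$, equation (10) reads $\dot z=-(D+\boldsymbol\Omega)z$ with $D=N^2L_B(q)$.

Let $q^\circ$ be the centered part of $q$, and put $u=q^\circ/\|q^\circ\|$ and $f=\boldsymbol\Omega u$. Then $Du=0$. By (6), $z^\top Dz\ge c\|z\|^2$ for centered $z\perp u$. In every direction, the points $q_i$ have variance between $cN^2$ and $CN^2$. Hence
$$\|f\|\ge c,\qquad f^\top Df\le N^2\|\bar Hq\|^2/\|q^\circ\|^2\le C .$$
Lemma A.2, applied on the centered vectors, gives $\tau\le C$.

Finally, $\int_0^t\|\Phi(t,t')\|\,dt'\le2\tau$ on centered vectors. For fixed $N$, the nonlinear error equation differs from (10) by the disturbance and a term $O(\|\delta\|^2)$, uniformly in time. Variation of constants and a continuation argument then show that every $\gamma'>2\tau$ has the property in Definition 2. ∎

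**Remark 1.** Item 2 of Theorem 1 gives estimates for each individual graph covered by Item 1 of Theorem 4. Suppose that the rotation is uniform and that (1) holds with $T\le C/\omega$ and $\mu\ge c$. Then, up to powers of $\log n$, the best $\gamma$ is $1/(\omega\sqrt{\lambda_2})$ and the best $\tau$ is $1/(\omega\lambda_2)$. The usual excitation estimate in Proposition 1 is thus essentially optimal on these graphs.

Assumption 2 can be dropped if the bearing constraints remain well conditioned.

**Proposition 2.** *Consider an arbitrary desired motion with $\|\dot g_e^*\|\le\omega$ on all edges. Suppose that, at all times, the positive eigenvalues of $L_B(p^*(t))$ are at least $\sigma^2\ge2\lambda_2$. Then every control law has*
$$\gamma\ge\frac{\sigma^2}{5\omega\sqrt{\lambda_2\lambda_{\max}}}.$$

**Proof.** The spectral gap keeps the rank of $A=A(p^*(t))$ constant, so its null space projector $P(t)$ is $C^1$. Differentiating $AP=0$ and $P^2=P$ gives
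$$\dot P=-A^+\dot AP-(A^+\dot AP)^\top,$$
where $A^+$ is the pseudoinverse. Here $\|A^+\|\le1/\sigma$, $\dot A=\dot\Pi\bar H$ and $\|\dot\Pi\|\le\omega$.

Let $x_0$ be a unit eigenvector of $L$ for $\lambda_2$, and set $y=Px_0$. Then $\|x_0-y\|\le\|Ax_0\|/\sigma\le\sqrt{\lambda_2}/\sigma$, so $\|y\|^2\ge1/2$. Using $(A^+)^\top y=0$ and $\sigma^2\le\lambda_{\max}$, we obtain
$$\|\dot y\|\le\frac\omega\sigma\|\bar Hy\|+\frac{\omega\sqrt{\lambda_{\max}}}\sigma\|x_0-y\|\le\frac{3\omega\sqrt{\lambda_2\lambda_{\max}}}{\sigma^2}.$$
Apply Lemma 3. ∎

## 5 Performance limits for double-integrator dynamics in $\mathbb R^d$

Let $p^*$ now be $C^2$, and consider $\dot p=v+w$, $\dot v=u$, where $v$ is measured and $v(0)=\dot p^*(0)$. The two trajectories in the proof of Lemma 3 have the same $v$. All the lower bounds on $\gamma$ therefore remain valid.

The second-order law of Tang et al. (2021), with gains $k_p,k_d>0$, has the linearization
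$$\ddot x+k_d\dot x+k_pL_B(p^*(t))x=0. \tag{12}$$

**Theorem 5.** *Let Assumption 2 hold with a uniform rotation. Suppose that all centered solutions of (12) with $\dot x(0)=0$ satisfy $\|x(t)\|\le\Gamma e^{-\alpha t}\|x(0)\|$, where $\alpha>0$. Then*
$$\frac\Gamma\alpha\ge\frac{k_d^2}{k_d^2+4\omega^2}\cdot\frac{(1-\vartheta^2)^2}{2\omega\vartheta^2}.$$
*In particular, in the setting of Theorem 4, Item 1, $\Gamma/\alpha\ge cN^2/\omega$ for all $k_p>0$ and $k_d\ge\omega$.*

**Proof.** Use $\Sigma,\phi,b,\zeta$ from the proof of Theorem 3, with $D=k_pL_B(q)$. The assumed estimate extends to complex solutions. Take $x(0)=\phi\otimes b$ and $\dot x(0)=0$. Then $z=e^{\mathrm it\Sigma}x$ satisfies
$$\big(\tfrac d{dt}-\mathrm i\Sigma\big)^2z+k_d\big(\tfrac d{dt}-\mathrm i\Sigma\big)z+Dz=0,\qquad\Sigma z(0)=0,\quad\dot z(0)=0 .$$
By (12), $\dot x$ tends to zero along with $x$. Integrating over $[0,\infty)$, we find that $X=\int_0^\infty z\,dt$ satisfies
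$$(D-\Sigma^2-\mathrm ik_d\Sigma)X=k_d\,\phi\otimes b,\qquad\|X\|\le\Gamma/\alpha .$$
Multiplying by $X^\dagger$ and taking imaginary parts gives $X^\dagger\Sigma X\le\Gamma/\alpha$. Multiplying by $\zeta^\dagger$ gives
$$k_d^2\|\zeta\|^4=|\zeta^\dagger\Sigma(\Sigma+\mathrm ik_dI)X|^2\le(\zeta^\dagger\Sigma\zeta)(k_d^2+4\omega^2)(X^\dagger\Sigma X).$$
The result follows from (11) and Theorem 1. ∎

## 6 Example

The constants in Theorem 1 are not explicit, but Theorem 3 can be evaluated directly. Consider a planar staircase, that is, a chain of $n$ agents in which consecutive edges are perpendicular. Under uniform rotation this formation is BPE.

The normals of consecutive edges are orthogonal, so all positive eigenvalues of $L_B$ equal $2$. Taking $\phi$ to be an eigenvector for $\lambda_2$ in Definition 1 gives
$$\vartheta^2\le\lambda_2/2=1-\cos(\pi/n).$$
For $n=100$, every control law has $\gamma\ge22/\omega$, and the gradient law has $\tau\ge506/\omega$. Whatever its constant gains, the linearized law needs more than 80 revolutions of the formation to halve all errors.

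A straight chain, by contrast, has $\vartheta=1$, because centered transverse displacements are orthogonal to $\operatorname{Null}(L_B)$. Sparsity alone therefore does not force small visibility. Some hypothesis on the shape, such as Assumption 1, is needed.

## 7 Conclusion

Persistence of excitation allows stabilization on a tree. For rotating, randomly perturbed arrays with bounded sensing range, however, size-independent performance requires the edge density of bearing rigidity. At a fixed margin below that density, no control law avoids a disturbance gain that grows linearly with the diameter. Under uniform rotation, no constant gains spare the gradient law a settling time that grows quadratically. Both orders are attained, and suitable graphs of any density bound above the threshold remove the dependence on size.

The critical density $\rho=\rho_d$ is not treated here. The law attaining $\gamma=O(N/\omega)$ is centralized, and the size-independent bounds use high gains and exact bearings. A distributed law of the same order, and the effect of bearing noise, are left open.

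## A Technical Lemmas

The first lemma is a discrete inequality of Korn type. We derive it in the classical way from the inequality of Nečas (1966): on a cube $\mathcal Q$, every $\lambda\in L^2(\mathcal Q)$ with mean $\bar\lambda$ satisfies
$$\|\lambda-\bar\lambda\|_{L^2}\le C_d\sup\Big\{\int_{\mathcal Q}\lambda\operatorname{div}\psi:\ \psi\in H_0^1(\mathcal Q;\mathbb R^d),\ \|\nabla\psi\|_{L^2}\le1\Big\}.$$
By scaling, $C_d$ does not depend on the size of the cube.

**Lemma A.1.** *Let $M\ge2$, and let $q_i=i+\xi_i$ for $i\in\{1,\dots,M\}^d$, with $\|\xi_i\|\le1/4$. Put $E(x)=\sum_{\|i-j\|_\infty=1}\|\pi_{g_{ij}}x_{ij}\|^2$. Then*
$$\min_{\lambda,a}\sum_i\|x_i-\lambda q_i-a\|^2\le C_dM^2E(x).$$

**Proof.** For a unit lattice cube $Q$, let $E_Q$ be the part of $E(x)$ that comes from pairs of its corners. The perturbed corners are distinct and not collinear, so their complete graph is IBR. By compactness there is a number $\lambda_Q$ with
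$$\|x_{ij}-\lambda_Qq_{ij}\|^2\le CE_Q\qquad\text{for all corners }i,j\text{ of }Q. \tag{13}$$
If $Q$ and $Q'$ share a facet, then $|\lambda_Q-\lambda_{Q'}|^2\le C(E_Q+E_{Q'})$. Any two cubes at a common vertex are linked by at most $d$ such steps.

For each $i$, choose a cube $Q(i)$ containing it, and set $\tilde x_i=x_i-\lambda_{Q(i)}\xi_i$. At the corners of $Q$,
$$\tilde x_i-\lambda_Q\,i=(x_i-\lambda_Qq_i)+(\lambda_Q-\lambda_{Q(i)})\xi_i .$$
Let $X$ be the piecewise multilinear interpolant of $\tilde x$ on $[1,M]^d$, and let $\lambda$ equal $\lambda_Q$ on $Q$. The preceding bounds give
$$\nabla X=\lambda I_d+F,\qquad\|F\|_{L^2}^2\le CE(x).$$
For $k\ne l$, equality of mixed derivatives gives $\partial_l\lambda=\partial_kF_{kl}-\partial_lF_{kk}$ in the sense of distributions. The inequality of Nečas then yields $\sum_Q(\lambda_Q-\bar\lambda)^2\le CE(x)$.

By (13), the squared differences of $x-\bar\lambda q$ along the lattice edges sum to at most $CE(x)$. The spectral gap $2-2\cos(\pi/M)$ of the grid completes the proof. ∎

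The second lemma uses a Lyapunov function with a cross term, as is usual in hypocoercivity (Villani 2009).

**Lemma A.2.** *Let $D\ge0$, and let $\boldsymbol\Omega$ be skew-symmetric with $\|\boldsymbol\Omega\|\le1$. Let $u$ be a unit vector with $Du=0$, and put $f=\boldsymbol\Omega u$. Suppose that, for some $c_0>0$,*
$$z^\top Dz\ge c_0\|z\|^2\ \text{ for }z\perp u,\qquad\|f\|\ge c_0,\qquad f^\top Df\le1/c_0 .$$
*Then $\|e^{-t(D+\boldsymbol\Omega)}\|\le Ce^{-ct}$, with constants depending only on $c_0$.*

**Proof.** Along a solution of $\dot z=-(D+\boldsymbol\Omega)z$, write $z=\alpha u+z_\perp$ with $z_\perp\perp u$. Since $f\perp u$, we have $\dot\alpha=f^\top z=f^\top z_\perp$. Therefore
$$\frac d{dt}(\alpha f^\top z)=(f^\top z_\perp)^2-\alpha f^\top Dz-\alpha^2\|f\|^2-\alpha f^\top\boldsymbol\Omega z_\perp\le Cz^\top Dz-\tfrac12c_0^2\alpha^2 .$$
Here we used Young's inequality, together with the fact that $\|z_\perp\|^2$ and $(f^\top Dz)^2$ are both at most $z^\top Dz/c_0$.

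Let $\mathcal L=\frac12\|z\|^2+\beta\alpha f^\top z$, with $\beta>0$ small in terms of $c_0$. Then $\frac14\|z\|^2\le\mathcal L\le\|z\|^2$, and
$$\dot{\mathcal L}\le-\tfrac12z^\top Dz-\tfrac12\beta c_0^2\alpha^2\le-c\mathcal L .\qquad∎$$
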